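# Sharp Minima Survive Every Reparametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpness of a minimum depends on how the model is parametrized, and a change of parameters can reorder any finite collection of minima. One might therefore hope for a parametrization in which all minima have comparable curvature. This paper shows that, for rectified networks, no such parametrization of subexponential size exists. For a network with $d$ inputs and seven hidden units, every twice continuously differentiable parametrization by $N$ unconstrained parameters leaves a ratio of at least $c\,2^d\sqrt d/N^2$ between the largest and the smallest curvature at perfectly generalizing minima, even after discarding the directions that do not change the function. The bound holds for every norm on the parameters, and for the maximum norm it is optimal up to a constant factor. The obstruction is topological and comes from an approximate rotation symmetry of three hidden units. The same symmetry restricted to two units causes no obstruction.

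## 1 Introduction

The shape of the loss around a minimum is used to explain both the speed of training and the generalization of deep networks (Hochreiter & Schmidhuber, 1997; Keskar et al., 2017). Dinh et al. (2017) showed how much this shape depends on coordinates. Rescaling the units of a rectified network makes a minimum arbitrarily sharp without changing its predictions. A reparametrization, which they allow to be bijective or merely surjective, can alter the relative flatness of finitely many minima at will. They conclude that the geometry of the error surface is arbitrary.

Our work asks how far this freedom extends. If it were unlimited, it would also provide a remedy. One could choose coordinates in which the length of a step measures the change in the prediction function, as in the natural metric of Amari (1998), and all minima would then be about equally curved. *Weight normalization* (Salimans & Kingma, 2016) and *overparametrization by matrix products* (Arora et al., 2018) are examples of reparametrizations meant to improve conditioning. They are fixed before the labels are seen, so they must serve a continuum of possible minima.

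Earlier results do not settle whether this can succeed. Kristiadi et al. (2023) restore invariance by carrying a metric along with the parameters, which leaves open whether a fixed norm would do. Curvature prevents a bijection from making the natural metric exactly Euclidean (see, e.g., Makinen et al., 2026), but it does not locally rule out approximate solutions. Extra parameters help further: Li et al. (2022) use Nash's embedding theorem to realize mirror flows as gradient flows on a subset of a larger space. Levin et al. (2025) give obstructions valid for all smooth parametrizations, which are qualitative and occur at singular points of the model. We know of no earlier quantitative lower bound that holds at nonsingular networks and for every number of parameters.

We prove such a bound, together with a construction that matches it. Let $\kappa$ be the ratio of curvatures defined in Section 2. For the networks of Section 3, which have $n=O(d)$ weights and biases, we obtain the following.

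- Every reparametrization with $N$ parameters has $\kappa\ge c\,2^d\sqrt d/N^2$, for every norm (Theorem 3). A corresponding bound holds for $\epsilon$-sharpness (Theorem 2).
- For the maximum norm, this order is attained whenever $4n\le N\le 2^{d/2}/d$. For the Euclidean norm, it is attained within a factor of $N$ (Theorem 4).
- A subfamily of the same minima, also exponentially ill-conditioned in the usual coordinates, admits $\kappa=O(1)$ with a constant number of extra parameters (Theorem 5).

Where Dinh et al. use an exact scaling symmetry, we use an approximate rotation symmetry of units that are almost always active. Kühn & Rosenow (2026) attribute small Hessian eigenvalues to approximate symmetries of this kind. The topological idea is classical in its qualitative form. It goes back to Serre's (1951) work on loop spaces, and a related argument shows that no robot arm avoids singular configurations (Gottlieb, 1986). The relation between the length of loops and the degree of the homology they carry appears in Gromov (1978). We need a local and quantitative statement, which we prove directly.

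## 2 Definitions of sharpness and conditioning

We consider fully connected rectified networks $f_\theta$ with biases and a linear scalar output. The parameter space is $\Theta=\mathbb R^n$, and $\phi(z)=\max(z,0)$. The input $x$ is uniform on the ball of radius $\sqrt d$ in $\mathbb R^d$, so its coordinates have variance close to one. We write $\|\cdot\|$ for the $L^2$ norm under this distribution and $|\cdot|$ for the Euclidean or Frobenius norm.

A *teacher* $\theta$ defines the loss
$$L_\theta(\theta')=\tfrac12\|f_{\theta'}-f_\theta\|^2 .$$
Every global minimum of this loss has zero test error.

A *rescaling* multiplies the incoming weights and bias of each hidden unit by a positive number, and divides its outgoing weights by the same number. It preserves $f_\theta$. With $H$ hidden units, we put $r=n-H$.

**Definition 1.** A parameter is *regular* if

- (R1) every hidden unit lies on a path of nonzero weights from an input to the output;
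- (R2) for almost every input, no hidden pre-activation is zero;
- (R3) the only parameter directions along which the output has zero derivative for almost every input are the infinitesimal rescalings.

Under (R2), the output is smooth in the parameter near $\theta$ for almost every $x$. It is also locally Lipschitz in the parameter, uniformly in $x$. Dominated convergence gives a linear map $J_\theta:\mathbb R^n\to L^2$, continuous in $\theta$ among such parameters, with
$$\|f_{\theta'}-f_{\theta''}-J_\theta(\theta'-\theta'')\|=o(|\theta'-\theta''|)\qquad(\theta',\theta''\to\theta).\tag{1}$$
At a regular parameter $J_\theta$ has rank $r$. This is the full functional dimension in the sense of Grigsby et al. (2023).

A *reparametrization* is a $C^2$ map $g:\mathbb R^N\to\Theta$ together with a norm $\|\cdot\|_*$ on $\mathbb R^N$. It may depend on the architecture and on the input distribution. Each $\eta\in\mathbb R^N$ is a global minimum of $L_{g(\eta)}\circ g$, and we measure its sharpness for that loss.

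**Definition 2.** The *$\epsilon$-sharpness* of $\eta$ is $\max_{\|v\|_*\le\epsilon}L_{g(\eta)}(g(\eta+v))$. Its *largest curvature* is
$$\beta(\eta)=\limsup_{v\to0}\frac{2L_{g(\eta)}(g(\eta+v))}{\|v\|_*^2}.$$
If $\theta=g(\eta)$ is regular, its *smallest curvature* is
$$\alpha(\eta)=\inf_{0\ne\psi\in\operatorname{range}J_\theta}\ \frac{\|\psi\|^2}{\min\{\|v\|_*^2: J_\theta\, Dg(\eta)v=\psi\}},$$
where the minimum of the empty set is $\infty$.

The first quantity is the $\epsilon$-sharpness of Dinh et al. at a point of zero loss, for a general norm. The other two are Hessian eigenvalues when the norm is Euclidean. Indeed, by (1) the loss has a second-order expansion with Hessian $Dg^\top J_\theta^*J_\theta Dg$. Its largest eigenvalue is $\beta(\eta)$, and its $r$-th largest is $\alpha(\eta)$. Any further eigenvalues vanish in every parametrization.

Dilating the parameters multiplies all curvatures by a common factor, so only ratios are meaningful.

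**Definition 3.** Let $\Sigma$ be a set of regular teachers that meets the image of $g$. We put
$$\alpha(g)=\inf_{g(\eta)\in\Sigma}\alpha(\eta),\qquad \beta(g)=\sup_{\eta\in\mathbb R^N}\beta(\eta),\qquad \kappa(g)=\frac{\beta(g)}{\alpha(g)},$$
with $\kappa(g)=\infty$ if $\alpha(g)=0$.

A bound on $\kappa$ asks that no minimum be very sharp, and that no minimum for a teacher in $\Sigma$ be very flat in a direction that changes the function. The second requirement concerns only $\Sigma$, so a lower bound on $\kappa$ cannot come from a loss of rank at degenerate networks.

## 3 An approximate symmetry of deep rectified networks

Fix $k\ge3$ and a rectified network $h:\mathbb R^k\to\mathbb R$ of any depth. We assume that $h$ is regular with respect to Lebesgue measure, and that it is *coercive*: $|h(y)|\to\infty$ as $|y|\to\infty$. From now on, the positive constants $c,C$ depend only on $h$, and $d$ is sufficiently large in terms of $h$.

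For example, let $h(y)=\sum_j\phi(u_j\cdot y)$, where the $u_j$ are nonzero, pairwise non-parallel, and positively span $\mathbb R^k$. This function is coercive and satisfies (R1) and (R2). Its derivative along a parameter direction has the form
$$\dot b_0+\sum_j\mathbf 1\{u_j\cdot y>0\}\,\big(\dot a_j\,u_j\cdot y+\dot u_j\cdot y+\dot b_j\big).$$
If this vanishes, comparing the two sides of the $j$-th hyperplane shows that the $j$-th bracket is identically zero. Then $\dot b_0=0$, which gives (R3). Four units suffice when $k=3$.

We place one more layer, of width $k$, in front of $h$. Let $P$ extract the first $k$ coordinates of $x$, and let $b=\sqrt{3d}/2$. We identify a rotation $R\in SO(3)$ with $\operatorname{diag}(R,I_{k-3})$.

**Definition 4.** The teacher $\theta_R$ is the network
$$f_R(x)=h(y),\qquad y=R^\top\big(\phi(RPx+b\mathbf 1)-b\mathbf 1\big),$$
where the affine map following $\phi$ is absorbed into the first layer of $h$. The set $\Sigma$ consists of all rescalings of all the $\theta_R$.

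The smallest example has hidden widths three and four. In that example, dividing the inputs and biases by $\sqrt d$ makes all entries of $\theta_R$ bounded by a constant, without affecting $\kappa$.

Let $w_i$ be the $i$-th row of $R$, and let $z=RPx$. Unit $i$ is inactive on the event $E_i=\{z_i<-b\}$. These events are disjoint because $2b^2>d$. We have
$$y=Px\ \text{ outside }\textstyle\bigcup_iE_i,\qquad y=Px+t_iw_i\ \text{ on }E_i,\quad\text{where } t_i=-b-z_i.\tag{2}$$

The density of $-z_i$ at $t$ is $(1-t^2/d)^{(d-1)/2}$ times a factor of order one. Its logarithmic derivative is at most $-\sqrt d$ for $t\ge b$, and is of that order on $[b,b+d^{-1/2}]$. Hence
$$p:=\Pr(E_i)\asymp\frac{2^{-d}}{\sqrt d},\qquad \mathbb E[t_i^2\mid E_i]\le\frac2d.\tag{3}$$

We also record a consequence of coercivity. The network $h$ differs by a bounded amount from the positively homogeneous network obtained by deleting its biases. Therefore $|h(y)|\ge c|y|-C$. Since $h$ has finitely many affine pieces, also $|\nabla h(y)\cdot y|\ge c|y|-C$, and $\nabla h$ is bounded. It follows that, for some $c_0>0$, every unit vector $w$, and every point $y$ where $h$ is locally affine,
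$$|y+bw|\le c_0b\quad\Longrightarrow\quad|\nabla h(y)\cdot w|\ge c_0.\tag{4}$$

**Lemma 1.** *Every teacher in $\Sigma$ is regular, and $\Sigma$ is closed in $\Theta$.*

*Proof.* Regularity is preserved by rescaling, so consider $\theta_R$. Coercivity makes the first weight matrix of $h$ injective, so (R1) is inherited from $h$.

The pre-activations of $h$ vanish only within finitely many hyperplanes. For large $d$, none of these is at distance $b$ from the origin. By (2), $y$ has a density on $\mathbb R^k$ outside the events $E_i$, and a density on the hyperplane $\{w_i\cdot y=-b\}$ on $E_i$. This gives (R2).

For (R3), write the first-layer pre-activations of a nearby network as
$$\ell(x)=MPx+Vx'+\mathbf b,$$
where $x'$ consists of the last $d-k$ coordinates. The matrix $M$ is invertible near $\theta_R$. We may therefore use smooth coordinates $(M,V,\mathbf b,\vartheta)$ in which
$$f_\theta(x)=h_\vartheta\big(M^{-1}(\phi(\ell(x))-\mathbf b)\big)$$
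and $\vartheta$ is the parameter of $h$. Rescalings of the first layer fix $\vartheta$, and the other rescalings change only $\vartheta$.

Consider a direction in the kernel of $J_{\theta_R}$. Where $|Px|<b$, all first-layer units are active, so almost everywhere on that set
$$\partial_\vartheta h(Px)[\dot\vartheta]+\nabla h(Px)\cdot R^\top\dot Vx'=0 .$$
Varying $x'$ shows that both terms vanish. For large $d$, the ball of radius $b$ meets every open activation region of $h$, and the first term is affine on each region. Thus $\dot\vartheta$ is an infinitesimal rescaling, and after subtracting it we have $\dot\vartheta=0$. The gradients of $h$ span $\mathbb R^k$ by coercivity, so $\dot V=0$.

On $E_i$, the argument of $h$ is $Px+M^{-1}Vx'-M^{-1}e_i\,\ell_i(x)$. By (4), there is an open subset of $E_i$ on which $\nabla h(y)$ is a constant vector $a$ with $a\cdot w_i\ne0$. On this set,
$$(a\cdot w_i)\,\dot\ell_i+\Big(a\cdot\tfrac{d}{dt}M^{-1}e_i\Big)\ell_i=0.$$
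So the affine function $\dot\ell_i$ is a multiple of $\ell_i$. This holds for every $i$, which proves (R3).

Finally, suppose that rescalings of $\theta_{R_j}$ converge. Pass to a subsequence with $R_j\to R$. For each hidden unit, choose a path through it as in (R1) for $\theta_R$. The product of the weights before the unit is multiplied by its scale, and the product after it is divided by that scale. Both rescaled products stay bounded, while the unscaled products have nonzero limits. The scales therefore stay in a compact subset of $(0,\infty)$, and the limit belongs to $\Sigma$. ∎

**Lemma 2.** *Let $\Omega$ be a skew-symmetric $3\times3$ matrix, and let $\dot f$ be the derivative of $f_{\exp(t\Omega)R}$ at $t=0$. Then $\dot f$ vanishes outside $\bigcup_iE_i$, and*
$$c\sqrt p\,|\Omega|\le\|\dot f\|\le C\sqrt p\,|\Omega|.$$

*Proof.* Pad $\Omega$ with zeros and denote its rows by $\Omega_i$. By (2), $\dot f=0$ outside the events $E_i$, while on $E_i$
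$$\dot f=-(\Omega z)_i\,\nabla h(y)\cdot w_i+t_i\,\nabla h(y)\cdot\dot w_i,\qquad|\dot w_i|=|\Omega_i|.$$
Conditionally on $E_i$, the second term has $L^2$ norm $O(d^{-1/2})|\Omega_i|$, by (3).

Given $z_i$, the other $z_j$ are coordinates of a uniform point in a $(d-1)$-dimensional ball. They are uncorrelated, with variance $(d-z_i^2)/(d+1)$ and bounded fourth moments. Since $\Omega_{ii}=0$,
$$\mathbb E\big[(\Omega z)_i^2\mid E_i\big]=\big(\tfrac14-o(1)\big)|\Omega_i|^2.$$
On $E_i$ we have $|y+bw_i|^2=\sum_{j\ne i}z_j^2$. By the fourth moment bound, the event that this exceeds $c_0^2b^2$ contributes only $O(1/d)|\Omega_i|^2$ to the last expectation. Using (4) and the boundedness of $\nabla h$, we obtain $\mathbb E[\dot f^2\mid E_i]\asymp|\Omega_i|^2$. Summing over $i$ proves the lemma. ∎

Rotating the first layer thus barely changes the function. In contrast, making it singular changes the function substantially. For any $\theta\in\Theta$, let $M(\theta)$ be the $k\times k$ block of first-layer weights acting on $Px$.

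**Lemma 3.** *If $M(\theta)$ is singular, then $\|f_\theta-f_R\|\ge c$ for every $R$.*

*Proof.* There is a unit vector $v\in\mathbb R^k\times\{0\}$ along which $f_\theta$ is constant. By coercivity, there is a $T$, depending only on $h$, such that $|h(y+TPv)-h(y)|\ge1$ whenever $|y|\le1$. Let
$$A=\{x:|Px|\le1,\ |x|^2\le d-(T+1)^2\}.$$
Both $A$ and $A+Tv$ lie in the input ball, and
$$\Pr(A)\ge\big(1-(T+1)^2/d\big)^{d/2}\Pr(|Px|\le1)\ge c.$$
The function $\Delta=f_\theta-h\circ P$ satisfies $\Delta(x)^2+\Delta(x+Tv)^2\ge1/2$ on $A$. Integration gives $\|\Delta\|^2\ge\Pr(A)/4$. Finally, $\|f_R-h\circ P\|^2\le Cp/d$ by (2) and (3). ∎

## 4 Reparametrizations and sharp minima

If the smallest curvature is not small, Lemma 2 shows that a very short motion of $\eta$ can turn the hidden layer through a full rotation. Many successive rotations then fit inside a small ball. We show that such a ball must contain a singular layer, unless the number of parameters is proportional to the number of rotations.

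### 4.1 Successive rotations

For $v\in\mathbb R^3$, let $[v]$ be the matrix of $u\mapsto v\times u$. For a unit vector $v$, the matrix $\exp(t[v])$ is the rotation by the angle $t$ about $v$.

**Theorem 1.** *Let $Y$ be a $C^2$ submanifold of $\mathbb R^N$ that is closed as a subset, let $\rho:Y\to SO(3)$ be $C^2$, and let $s>0$. Suppose that for every $\eta\in Y$ and every unit vector $v\in\mathbb R^3$, some $X\in T_\eta Y$ satisfies*
$$D\rho(\eta)X=[v]\rho(\eta),\qquad\|X\|_*\le s.$$
*Let $M:\mathbb R^N\to\mathbb R^{k\times k}$ be continuous. Suppose that, for $\eta\in Y$, the matrix $M(\eta)$ is $\operatorname{diag}(\rho(\eta),I_{k-3})$ with its rows multiplied by positive numbers. Then every $\eta_0\in Y$ is within distance $11s(\dim Y-1)$ of a point where $M$ is singular.*

*Proof.* The map $\rho$ is a submersion, and its fibers have dimension $\dim Y-3$. Let
$$m=\lfloor(\dim Y-3)/2\rfloor+1,$$
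and let $B$ be the open ball of radius $22ms\le11s(\dim Y-1)$ about $\eta_0$. Suppose that $M$ is invertible throughout $B$. Put $R_0=\rho(\eta_0)$ and
$$F=\{\eta\in Y\cap B:\rho(\eta)=R_0\}.$$
This is a manifold of dimension less than $2m$, so $H^{2m}(F)=0$. All cohomology in this proof is singular, with real coefficients. We will construct a nonzero class in this group.

*Lifting the rotations.* For $i=1,2,3$, a solution of $D\rho\,X=[e_i]\rho$ of norm at most $s$ extends locally to a $C^1$ vector field that solves the same equation and has norm less than $2s$. Both conditions are convex. A partition of unity therefore gives such a field $X_i$ on all of $Y$.

For $v\in S^2$, the field $X_v=\sum_iv_iX_i$ has norm at most $2\sqrt3\,s$. Since $Y$ is closed, its flow exists for all time. The flow depends continuously on $v$, the time and the starting point. Along it, $\rho$ is multiplied on the left by $\exp(t[v])$.

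Given $(v_1,\dots,v_m)\in(S^2)^m$, start at $\eta_0$ and follow $X_{v_1},\dots,X_{v_m}$ in order, each for time $2\pi$. The total length is at most $4\sqrt3\pi ms<22ms$, so the path stays in $B$. After each stage it is back in $F$. Its endpoint defines a continuous map
$$E:(S^2)^m\to F.$$

*A class of degree two on $F$.* The closed form $\operatorname{tr}\big((A^{-1}dA)^3\big)$ on $GL_k(\mathbb R)$ defines a class $\omega\in H^3(GL_k(\mathbb R),\{I\})$. Its restriction to $SO(3)$ is left invariant. Its value on $([e_1],[e_2],[e_3])$ is $3\operatorname{tr}([e_1]^2)=-6$, so this restriction is a volume form.

The map $(v,t)\mapsto\exp(t[v])$ on $S^2\times[0,2\pi]$ sends the boundary to $I$. It is the composition of the polar coordinates $\cos(t/2)+v\sin(t/2)$ on the unit quaternions $S^3$ with the double cover $S^3\to SO(3)$. Hence $\omega$ takes a value $\gamma\ne0$ on this relative cycle.

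Normalize the rows of $M(\eta)$ and multiply on the right by $R_0^{-1}$. This gives a map of pairs
$$\widehat M:(B,F)\to(GL_k(\mathbb R),\{I\})$$
that equals $\rho R_0^{-1}$ on $Y\cap B$. The ball is convex, so $H^3(B)=0$. The exact sequence of the pair then provides $\xi\in H^2(F)$ whose coboundary is $\widehat M^*\omega$.

*Its $m$-th power is nonzero.* Fix all the axes except $v_j$. As $v_j$ ranges over $S^2$, the paths sweep out a 3-chain in $B$. Up to orientation, its boundary is the image under $E$ of the $j$-th sphere, minus a constant cycle at $\eta_0$.

This chain is a sum of $m$ relative cycles of $(B,F)$, one for each stage. In stage $i$, the map $\widehat M$ equals $\exp(t[v_i])$. For $i\ne j$ this factors through an interval, so $\widehat M^*\omega$ vanishes on that stage. On stage $j$ it takes the value $\gamma$. Thus $E^*\xi$ takes the value $\pm\gamma$ on each of the $m$ spheres.

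With suitably oriented generators $a_1,\dots,a_m$ of $H^2((S^2)^m)$, we get $E^*\xi=\gamma\sum_ja_j$. These generators commute and have square zero, so
$$E^*(\xi^m)=m!\,\gamma^m\,a_1\cdots a_m\ne0.$$
This contradicts $H^{2m}(F)=0$. ∎

### 4.2 $\epsilon$-sharpness

Dinh et al. obtain high $\epsilon$-sharpness by rescaling a minimum until a network with a zero layer lies nearby. Theorem 1 finds a nearby network with a singular layer in any parametrization.

**Theorem 2.** *Let $g$ be a reparametrization whose image meets $\Sigma$, with $\alpha(g)>0$. Then every $\eta$ with $g(\eta)\in\Sigma$ has $\epsilon$-sharpness at least $c$ for*
$$\epsilon=C\,(N-r+2)\sqrt{p/\alpha(g)}.$$

*Proof.* Consider the open set of parameters in which every hidden unit has a nonzero incoming weight vector. Normalizing these vectors layer by layer gives a unique rescaling $\pi(\theta)$ in which they all have unit length. The map $\pi$ is a smooth submersion onto a manifold $\Theta_1$ of dimension $r$, and its fibers are the rescaling orbits.

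The map $R\mapsto\pi(\theta_R)$ is an embedding, since $R$ can be read from the first layer. By Lemma 1, $J$ is injective on the tangent spaces of $\Theta_1$ at these points. Also $J_\theta=J_{\pi(\theta)}D\pi(\theta)$ for $\theta\in\Sigma$.

Let $Y=g^{-1}(\Sigma)$, which is closed by Lemma 1. Since $\alpha(g)>0$, the map $\pi\circ g$ is a submersion at every point of $Y$. Hence $Y$ is a $C^2$ submanifold of dimension $N-r+3$. The equation $\pi(g(\eta))=\pi(\theta_{\rho(\eta)})$ defines a $C^2$ map $\rho:Y\to SO(3)$.

Fix $\eta\in Y$ and a unit vector $v$. Let $\dot f$ be as in Lemma 2, for $R=\rho(\eta)$ and $\Omega=[v]$. By Definition 2, there is an $X$ with
$$J_{g(\eta)}Dg(\eta)X=\dot f,\qquad \|X\|_*\le s:=C\sqrt{p/\alpha(g)}.$$
By injectivity, $D(\pi\circ g)X$ is the velocity of $t\mapsto\pi(\theta_{\exp(t[v])R})$. So $X$ is tangent to $Y$, and $D\rho\,X=[v]\rho(\eta)$.

Theorem 1 now applies to $M\circ g$. It gives a point within distance $11s(N-r+2)$ of $\eta$ at which this matrix is singular. By Lemma 3, the loss there is at least $c$. ∎

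Suppose that we fix the scale of the parameters by requiring $\alpha(g)=1$, and that $N$ is polynomial in $d$. Then every one of these minima loses a constant amount of accuracy under some exponentially small perturbation.

### 4.3 Hessian-based measures

**Theorem 3.** *For every reparametrization whose image meets $\Sigma$, and every norm, either $N<r$ and $\kappa(g)=\infty$, or*
$$\kappa(g)\ \ge\ \frac{c}{p\,(N-r+2)^2}\ \ge\ c'\,\frac{2^d\sqrt d}{N^2}.$$
*In particular, $\kappa(g)\ge c\,2^d\sqrt d$ when $N=n$.*

*Proof.* We may assume that $\alpha(g)>0$, which forces $N\ge r$, and that $\beta(g)<\infty$. The map $\eta\mapsto f_{g(\eta)}$ is continuous, and its pointwise Lipschitz constant is at most $\sqrt{\beta(g)}$ everywhere. Restricting it to segments shows that it is $\sqrt{\beta(g)}$-Lipschitz. Every minimum therefore has $\epsilon$-sharpness at most $\beta(g)\epsilon^2/2$. Comparing with Theorem 2 and using (3) gives the bounds. When $N=n$, the difference $N-r=H$ does not depend on $d$. ∎

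For the Euclidean norm this also limits optimization. A step size for which gradient descent is linearly stable at all minima is at most $2/\beta(g)$. With such a step size, the linearized dynamics at some teacher in $\Sigma$ needs at least of order $\kappa(g)$ steps to halve its slowest component. For the natural gradient, all $r$ components have the same rate.

## 5 Allowing more parameters

The lower bound decays as parameters are added. We now show that this decay is real. The construction writes a rotation as a product of many rotations, so that small motions of the factors add up. It is related to the acceleration by matrix products studied by Arora et al. (2018).

We need coordinates near the teachers. Let $R(q)$ be the rotation associated with a unit quaternion $q$.

**Lemma 4.** *There are $\varepsilon_0>0$ and a smooth map $\Phi:S^3\times\mathbb R\times\mathbb R^{r-4}\to\Theta$ with the following properties for $0\le a\le2$ and $|t|\le\varepsilon_0$.*

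1. *$\Phi(q,1,0)=\theta_{R(q)}$, and $\Phi(q,a,t)\in\Sigma$ only if $(a,t)=(1,0)$. The output layer is zero when $a=0$.*
2. *Along any smooth curve, $f_\Phi$ moves in $L^2$ at speed at most $C(\sqrt p\,|\dot q|+|\dot a|+|\dot t|)$.*
3. *At $(q,1,0)$, the derivative of $f_\Phi$ maps onto $\operatorname{range}J_{\theta_{R(q)}}$ and satisfies $\|\dot f\|\ge c(\sqrt p\,|\dot q|+|\dot a|+|\dot t|)$.*

The proof is in Appendix A.

### 5.1 Products of rotations

**Theorem 4.** *Let $N\ge4n$. For each of the following two norms, there is a smooth surjection $g:\mathbb R^N\to\Theta$ with*
$$\kappa(g)\le C\Big(r+\frac1{pN^2}\Big)\quad\text{(maximum norm)},\qquad \kappa(g)\le C\Big(1+\frac1{pN}\Big)\quad\text{(Euclidean norm)}.$$

*Proof.* For an integer $m$, define the following quantities.

| Norm | $\Lambda$ | $\lambda$ | $\mu$ |
|---|---|---|---|
| maximum | $m$ | $r^{-1/2}$ | a positive even integer $\ge\log m$ |
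| Euclidean | $\sqrt m$ | $1$ | $2$ |

Take the largest $m$ with $4m+2n\le N$ and $\Lambda\le p^{-1/2}$. Then $m\ge N/16$ or $\Lambda\ge p^{-1/2}/2$. It thus suffices to prove
$$\kappa(g)\le C\big(\lambda^{-2}+p^{-1}\Lambda^{-2}\big).\tag{5}$$

*The parameters.* We use quaternions $q_1,\dots,q_m\in\mathbb R^4$, a vector $u\in\mathbb R^n$, and a vector $\zeta\in\mathbb R^H$. Any remaining coordinates are ignored. Put
$$\nu_j=\sqrt{1+|q_j|^2}-2,\qquad\nu=\Big(\sum_j\nu_j^\mu\Big)^{1/\mu}.$$
The function $\nu$ is Lipschitz for the chosen norm, with an absolute constant, and is smooth where it is positive. If $\nu\le1/2$, then $1\le|q_j|\le3$ for all $j$. In that case we define
$$q=\frac{q_1}{|q_1|}\cdots\frac{q_m}{|q_m|},\qquad t=\frac{\lambda u'}{\sqrt{1+\lambda^2|u'|^2/\varepsilon_0^2}},$$
where $u'$ consists of the first $r-4$ coordinates of $u$.

Fix a smooth function $a:\mathbb R\to[0,2]$, compactly supported in $(0,1/2)$, that attains the value $1$ and has nonzero derivative wherever it does. Fix a smooth function $\chi$, compactly supported in $(0,1/2)$, that equals one on the support of $a$. For $\nu\le1/2$, set
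$$g_0(\eta)=\chi(\nu)\,\Phi(q,a(\nu),t).$$
Where $\chi\ne1$, the output layer is zero. Hence $f_{g_0}=f_\Phi$ throughout this region.

*Reaching the other networks.* The set $\Sigma$ is a closed submanifold of codimension $r-3\ge2$. Its complement is therefore open and connected, and it contains $0$. Cover the complement by countably many closed cubes contained in it, with centers $\theta_i$ and half-sides $e_i$. Take the cubes small enough that $e_i$ times the Lipschitz constant of $\theta\mapsto f_\theta$ on the $i$-th cube, for the maximum norm, is at most one.

For $\nu\ge1/2$, set
$$g_0(\eta)=\Gamma(\nu)+e(\nu)\sin u,$$
with the sine applied coordinatewise. Here $\Gamma$ and $e$ are smooth and vanish for $\nu\le1$. The path $\Gamma$ avoids $\Sigma$ and visits the centers in turn, with $e=0$ while it travels. It pauses at $\theta_i$ while $e$ rises to $e_i$ and returns to zero. Each stage is run over at least one unit of $\nu$, and slowly enough that $f_{g_0}$ has speed at most one in $\nu$, uniformly in $u$. This part of $g_0$ has image exactly $\Theta\setminus\Sigma$.

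The two parts join smoothly, since both vanish near $\nu=1/2$. Let $g(\eta)$ be the rescaling of $g_0(\eta)$ by the factors $e^{\zeta_i}$. Then $g$ is smooth and surjective, and $f_g=f_{g_0}$.

*Largest curvature.* For $\nu\le1/2$, a velocity of unit norm gives $|\dot q|\le C\Lambda$ and $|\dot a|+|\dot t|\le C$. Since $\Lambda\sqrt p\le1$, Lemma 4 bounds the speed of $f_g$ by $C$. The same bound holds for $\nu\ge1/2$ by construction. Thus $\beta(g)\le C$.

*Smallest curvature.* If $g(\eta)\in\Sigma$, then $a(\nu)=1$ and $u'=0$. Any velocity $(\dot q,\dot a,\dot t)$ is produced by the sum of three motions.

- Keep each $|q_j|$ fixed, and move its direction so that it contributes $\dot q/m$ to the product. Multiplication by unit quaternions is isometric, so this motion has norm at most $3|\dot q|/\Lambda$.
- Keep the directions fixed, and dilate the vector $(\nu_j)_j$. Here $|a'(\nu)|\ge c$ and $d\nu_j/d|q_j|\ge1/2$, so a motion of norm at most $C|\dot a|$ suffices.
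- Move $u'$ at velocity $\dot t/\lambda$.

By the third part of Lemma 4, every $\psi\in\operatorname{range}J_{g(\eta)}$ is reached by a velocity of norm at most $C(\lambda^{-1}+p^{-1/2}\Lambda^{-1})\|\psi\|$. This proves (5). ∎

Since $r=O(d)$, Theorems 3 and 4 determine the optimum for the maximum norm, whose balls are boxes as in Keskar et al. (2017):
$$\inf_{g:\,\mathbb R^N\to\Theta\ \text{onto}}\kappa(g)\ \asymp\ \frac{2^d\sqrt d}{N^2}\qquad\text{for }4n\le N\le\frac{2^{d/2}}{d}.$$

### 5.2 Rotations of two units

One could suspect that the lower bound only reflects the exponentially flat directions found in Lemma 2. The next result shows otherwise. Let $\Sigma'\subset\Sigma$ be the subfamily in which $R$ is a rotation about the first axis, so that only two units are mixed. Lemma 2 applies equally to this subfamily.

**Theorem 5.** *If $\Sigma$ is replaced by $\Sigma'$ in Definition 3, there is a smooth surjection with $N=n+H+4$ and $\kappa(g)\le C$ for the Euclidean norm.*

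*Proof.* In the previous construction, replace $q_1,\dots,q_m$ by four real coordinates $\nu,\tau,v_1,v_2$. Set $g_0=0$ for $\nu\le0$, and take
$$q=e^{\mathbf i\tau/\sqrt p}\,\frac{\sqrt p+v_1\mathbf j+v_2\mathbf k}{\sqrt{p+v_1^2+v_2^2}}.$$
This map is $2/\sqrt p$-Lipschitz. The rotation $R(q)$ fixes the first basis vector exactly when $v_1=v_2=0$. At those points, the derivative of $(\tau,v_1,v_2)\mapsto q$ is $p^{-1/2}$ times an isometry onto $T_qS^3$. For $\nu\ge1/2$, use the same construction to cover $\Theta\setminus\Sigma'$. Lemma 4 then gives $\beta(g)\le C$ and $\alpha(g)\ge c$. ∎

A circle can be unrolled into a line and traversed at any speed. Theorem 1 shows that rotations of three units can be sped up only by adding parameters in proportion.

## 6 Discussion

Reparametrization can change the curvature at finitely many minima freely, but it cannot do so across a family of tasks. For a network with two hidden layers, an exponential disparity of curvatures remains under every reparametrization of subexponential size. The infinite disparity created by rescaling can be removed, as Theorem 4 shows. The disparity created by an approximate rotation symmetry can be removed only at exponential cost.

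The scope of these results has limits. They concern the expected loss and specific teachers, and they do not say how often training meets such teachers. The parameters must range over all of $\mathbb R^N$, so constrained domains and metrics that vary with the point are not covered. The maps of Section 5 are tailored to the teachers and serve only to show that the bound is tight. For the Euclidean norm, we have not determined whether the optimal ratio decays like $N^{-1}$, like $N^{-2}$, or at a rate in between.

## A Coordinates near the teachers

We prove Lemma 4. Write $J_q=J_{\theta_{R(q)}}$.

We have $\|f_R\|\asymp1$. The upper bound holds because $h$ is Lipschitz, and the lower bound is Lemma 3 with $\theta=0$. The function $f_{R(q)}$ belongs to the range of $J_q$, since it is the derivative obtained by scaling the output layer.

The rotation derivatives of Lemma 2 form a three-dimensional space of functions supported on a set of probability at most $kp$. Since $|f_R|\le C\sqrt d$ pointwise, the projection of $f_R$ onto this space has norm at most $C\sqrt{dp}=o(1)$. Together with $f_{R(q)}$, these derivatives therefore span a four-dimensional space $V_q$, on which
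$$\|\partial_qf_{R(q)}[\dot q]+\dot a\,f_{R(q)}\|\asymp\sqrt p\,|\dot q|+|\dot a|.\tag{6}$$

The orthogonal complements of $V_q$ in $\operatorname{range}J_q$ form a continuous vector bundle of rank $r-4$ over $S^3$. Every real vector bundle over $S^3$ is trivial, because orthogonal groups have $\pi_2=0$. Choose a continuous orthonormal frame. Lift it to $\mathbb R^n$ by the pseudo-inverse of $J_q$, which is continuous because the rank is constant.

Approximating the lift uniformly, we obtain a smooth matrix function $K(q)\in\mathbb R^{n\times(r-4)}$ such that $J_qK(q)$ is within $1/4$ of the frame in operator norm. Let $\Phi(q,a,t)$ be the parameter $\theta_{R(q)}+K(q)t$ with its output weights and output bias multiplied by $a$.

Part 3 follows from (6), the choice of $K$, and a count of dimensions.

For part 2, note that $f_\Phi=a\,f_{\theta_{R(q)}+K(q)t}$. By (1) and the compactness of $S^3$, the second factor has speed at most
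$$C\big(\sqrt p\,|\dot q|+|\dot t|\big)+o(1)\big(|\dot q|+|\dot t|\big)$$
as $\varepsilon_0\to0$ with $d$ fixed. Choose $\varepsilon_0$ so that the $o(1)$ term is at most $\sqrt p$ and the norm of this factor stays bounded by $C$.

It remains to prove the claim about $\Sigma$ in part 1. Suppose that $\Phi(q,a,0)$ is a rescaling of $\theta_{R'}$. The first layer shows that $R'=R(q)$, and equality of the functions then gives $a=1$.

By part 3, $\pi\circ\Phi$ is a local diffeomorphism at each point $(q,1,0)$. Near such a point, the preimage of $\Sigma$ is a three-dimensional manifold containing $S^3\times\{(1,0)\}$, so the two coincide locally. Since $\Sigma$ is closed and $S^3\times[0,2]$ is compact, there are no other preimages once $\varepsilon_0$ is small enough. ∎

## B Leaky rectifiers without biases

The obstruction does not require rare inputs. Let $x$ be standard Gaussian in $\mathbb R^k$, with $k\ge3$. Consider the vector-valued network
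$$f(x)=A\sigma(Wx),\qquad\sigma(z)=z+\delta|z|,\qquad 0<\delta\le1,$$
where $A,W\in\mathbb R^{k\times k}$ and $\sigma$ acts coordinatewise. Each unit is on either side of its kink with probability one half. Let $\Sigma$ consist of the rescalings of $(W,A)=(R,R^\top)$ for $R\in SO(3)$, and put $r=2k^2-k$.

**Theorem 6.** *Every reparametrization of this model with $N\ge r$ whose image meets $\Sigma$ satisfies $\kappa(g)\ge c\,\delta^{-2}(N-r+2)^{-2}$, for an absolute constant $c>0$.*

*Proof.* We verify the analogues of Lemmas 1 and 3 and of the upper bound in Lemma 2.

Conditions (R1) and (R2) are immediate, and closedness follows as in Lemma 1. Write $z=Rx$, $\dot W=UR$ and $\dot A=R^\top V$. A direction in the kernel satisfies
$$\sum_jV_{ij}\sigma(z_j)+\sigma'(z_i)\sum_jU_{ij}z_j=0\quad\text{for all }i.$$
For $j\ne i$, differentiating in $z_j$ gives $V_{ij}\sigma'(z_j)+U_{ij}\sigma'(z_i)=0$ for all choices of signs. Hence $U_{ij}=V_{ij}=0$. The remaining equations give $V_{ii}=-U_{ii}$, which is (R3).

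Along a rotation with generator $\Omega$, the $i$-th coordinate of $R\dot f$ is
$$\delta\sum_j\Omega_{ij}\big(\operatorname{sign}(z_i)z_j-|z_j|\big).$$
Only three coordinates are involved, so $\|\dot f\|\le C\delta|\Omega|$ with an absolute constant.

Finally, suppose that $Wv=0$ for a unit vector $v$. Then $f(x)$ is independent of $v\cdot x$, so $\mathbb E[(v\cdot f(x))(v\cdot x)]=0$. For a teacher this expectation equals one, because $f_R(x)-x$ is even. The Cauchy–Schwarz inequality gives $\|f-f_R\|\ge1$.

The proofs of Theorems 2 and 3 now apply, with $M=W$ and with $\delta$ in place of $\sqrt p$. ∎
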